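# Decoupled GDA for Games with Pointwise Weak Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

The coupling degree of a game compares the strongest interaction between the players with their weakest curvature. The two may occur at unrelated points, and their ratio depends on a choice of norms. We study the *pointwise coupling degree*, which compares interaction and curvature at the same point and needs no norm. Consider strongly-convex-strongly-concave (SCSC) games with pointwise coupling at most $\kappa\le1$ and individual condition numbers at most $\chi$. We prove that the optimal contraction factor per communication round is

$$1-\chi^{-\Theta(\kappa)}.$$

When $\kappa\log\chi$ is small, this factor is $\Theta(\kappa\log\chi)$ and unmodified Decoupled GDA attains it. The existing guarantee for that method covers this class only for $\kappa=O(1/\chi)$. When $\kappa\log\chi$ is large, a line search attains the rate. The lower bound shows that no fixed positive bound on pointwise coupling removes a polynomial dependence on the players' conditioning.

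## 1 Introduction

In a game with intermittent strategy communication, each player optimizes against the last strategy received from the opponent. Zindari et al. (2025) proposed Decoupled (S)GDA for this setting. They showed that its number of rounds does not depend on the players' conditioning when the coupling degree $\kappa_c=L_c/\bar\mu$ is below $1/4$. Luo et al. (2026) later found the optimal dependence on the global coupling constant for convex-concave games.

Here $L_c$ is a supremum over the whole space and $\bar\mu$ is an infimum. Zindari et al. allow each player to choose a Euclidean norm and a weight, which can reduce the ratio. For a quadratic game, the best norms are given by the players' own Hessians. For any other game those Hessians vary, which suggests measuring the coupling at each point in the norms of that point. The two measurements can differ greatly.

- **Localized interaction.** The players may interact only where their objectives are strongly curved. Then $\kappa_c$ can exceed the pointwise coupling by a factor of order $\chi$ for every choice of norms.
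- **Sums over data.** The pointwise coupling of $\sum_i f_i(M_iu,N_iv)$ is at most that of its worst term, whatever the matrices $M_i,N_i$ are.

This leads to two questions.

- *Does Decoupled GDA converge on a game that is weakly coupled at every point?*
- *Does pointwise weak coupling remove the players' conditioning from the communication cost? If not, how much of it remains?*

**Contributions.**

- We prove that **Decoupled GDA** contracts by $O(\kappa\log\chi)$ per round whenever this quantity is small. The admissible condition number grows from $O(1/\kappa)$ to $e^{\Omega(1/\kappa)}$.
- For all $\kappa\le1$, we show that a **line search toward the best response** reaches relative accuracy $\epsilon$ in $O(\chi^{12\kappa}\log(\chi/\epsilon))$ rounds. The best bounds we know from earlier methods have leading factor $\min\{1+\kappa\chi,\sqrt\chi\}$ on this class.
- We prove a **matching lower bound**, up to the constant in the exponent. It covers gradient-span methods with unlimited local work, and arbitrary deterministic methods in high dimension. In particular, the threshold $\kappa\asymp1/\log\chi$ is sharp.

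### 1.1 Related Works

**Decoupled methods.** The closest works are Zindari et al. (2025) and Luo et al. (2026). Earlier, Wang and Li (2020) analyzed alternating best responses when $L_{uv}\le\frac12\sqrt{\mu_u\mu_v}$. Podlipnova et al. (2026) determined the optimal number of gradient evaluations under nonlinear coupling. All of these results use global Lipschitz constants in fixed norms. Classical contraction conditions for best responses, such as those of Li and Başar (1987), also use a fixed norm.

**Normalized coupling.** For a linear operator, our assumption bounds the skew part by the symmetric part. This is the setting of Widlund (1978), where conditioning does not affect the rate. We are not aware of a global complexity result for the nonlinear version.

**Techniques.** We use the weighted monotonicity of Rosen (1965), for several weights at once. Our line search is a generalized conditional gradient step (Mine and Fukushima, 1981), and its analysis uses the classical method of characteristics. The lower bound follows the zero-chain and resisting-oracle framework (Nemirovski and Yudin, 1983; Nesterov, 2004; Carmon et al., 2020; Zhang et al., 2022). Podlipnova et al. (2026) also use a nonlinear chain with distant interactions. Ours is built differently, from the classical continued fraction of a resistor ladder.

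## 2 Setting and preliminaries

We consider

$$\min_{u\in\mathbb R^{d_u}}\max_{v\in\mathbb R^{d_v}}f(u,v),\tag{SP}$$

where $f\in C^2$ and gradients are exact.

**Notation.** Write $x=(u,v)$, $F=(\nabla_uf,-\nabla_vf)$, and

$$A=\nabla^2_{uu}f,\qquad B=-\nabla^2_{vv}f,\qquad C=\nabla^2_{uv}f.$$

The saddle point is $x^\star$ and its value is $f^\star$. The best responses are $\mathrm{BR}_u(v)=\arg\min_uf(u,v)$ and $\mathrm{BR}_v(u)=\arg\max_vf(u,v)$. We set $\mathrm{BR}(x)=(\mathrm{BR}_u(v),\mathrm{BR}_v(u))$ and $\Phi(u)=\max_vf(u,v)$. Norms are Euclidean.

**Assumption 2.1 (Conditioning).** For some $\chi\ge2$ and all $x$, we have $I\preceq A(x)\preceq\chi I$ and $I\preceq B(x)\preceq\chi I$.

Normalizing the strong convexity parameters to one only rescales $u$ and $v$. Thus $\chi$ bounds the two players' condition numbers.

**Assumption 2.2 (Pointwise coupling).** For some $\kappa\in(0,1]$ and all $x,a,b$,

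$$|a^\top C(x)b|\le\kappa\sqrt{a^\top A(x)a}\,\sqrt{b^\top B(x)b}.\tag{1}$$

Let $\mathcal G(\kappa,\chi)$ be the class of games, in all dimensions, satisfying both assumptions. The smallest constant in (1) is the **pointwise coupling degree**

$$\boxed{\kappa_\star:=\sup_x\big\|A(x)^{-1/2}C(x)B(x)^{-1/2}\big\|}$$

**Proposition 2.3.**

1. For every choice of norms and weights, $\kappa_\star\le\kappa_c$. For a quadratic game, some choice gives equality.
2. Among convex-concave functions, (1) is preserved by sums and by substitutions $(u,v)\mapsto(Mu,Nv)$.
3. For $\chi\ge4$, some game in $\mathcal G(\kappa,\chi)$ has $\kappa_c=\Omega(\kappa\chi)$ for every choice of norms and weights.

**Communication model.** Translate the starting point to $x^0=0$ and put $U_0=V_0=\{0\}$. Let $U_{r+1}$ be the smallest subspace containing $U_r$ such that

$$u\in U_{r+1},\ v\in V_r\quad\Longrightarrow\quad\nabla_uf(u,v)\in U_{r+1}.$$

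Define $V_{r+1}$ symmetrically. In round $r+1$ of a *gradient-span method*, the players query their own gradients on $U_{r+1}\times V_r$ and $U_r\times V_{r+1}$, respectively, and then exchange information. After $R$ rounds the method outputs $x^R\in U_R\times V_R$. Local work and message length are unlimited. Exact best responses are allowed, as they are limits of local gradient steps.

## 3 Decoupled methods for two-player games

**Algorithm 1: Decoupled GDA (Zindari et al., 2025).** In a round starting at $(\bar u,\bar v)$:

1. The $u$-player takes $K$ steps $u\leftarrow u-\gamma\nabla_uf(u,\bar v)$ from $\bar u$.
2. In parallel, the $v$-player takes $K$ steps $v\leftarrow v+\gamma\nabla_vf(\bar u,v)$ from $\bar v$.
3. The players exchange their strategies.

**Algorithm 2: Decoupled line search.** Start from $u=u^0$ and $v=\mathrm{BR}_v(u^0)$, and repeat:

1. The $u$-player computes $a=\mathrm{BR}_u(v)-u$ and sends $u$ and $a$.
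2. For $0\le j\le\lceil\log_2(2\chi)\rceil$, put $u_j=u+2^{-j}a$. The $v$-player sends all $v_j=\mathrm{BR}_v(u_j)$.
3. The $u$-player takes the smallest $j$ with $\langle\nabla_uf(u_j,v_j),a\rangle\le0$ and sets $(u,v)\leftarrow(u_j,v_j)$.

Step 3 and the next Step 1 share a round, so $n$ iterations take at most $2n+2$ rounds. Algorithm 2 does not need to know $\kappa$.

**Intuition.** Near the equilibrium, best responses contract by about $\kappa$ in the local norm. Farther away, the local norm can change greatly between rounds, so these contractions cannot be multiplied.

One consequence of (1) does hold globally: the game remains monotone when either player's payoff is multiplied by $\kappa^2/4$. We use this to compare gradients along a move, one length scale at a time. Each factor of two in scale costs a factor $1+O(\kappa)$, and only $O(\log\chi)$ scales matter. The lower bound shows that these costs can all be incurred.

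## 4 Convergence Guarantees

Let $\mathcal E_R(\kappa,\chi)$ be the best worst-case value of $\|x^R-x^\star\|/\|x^0-x^\star\|$ over $\mathcal G(\kappa,\chi)$ achievable by a gradient-span method.

**Theorem 4.1 (Optimal rate).** There are absolute constants $c_1,c_2>0$ such that for all $\kappa\in(0,1]$, $\chi\ge2$ and $R\ge0$,

$$\chi^{-2}\big(1-\chi^{-c_1\kappa}\big)^R\le\mathcal E_R(\kappa,\chi)\le\chi^3\big(1-\chi^{-c_2\kappa}\big)^R.$$

This combines the next two theorems. We call $\kappa\ln\chi\le1/160$ the *pointwise weakly coupled regime*.

**Theorem 4.2 (Upper bounds).** Let $f\in\mathcal G(\kappa,\chi)$.

(a) In the pointwise weakly coupled regime, Algorithm 1 with $0<\gamma\le1/\chi$ and $K\ge\gamma^{-1}(3\ln^2\chi+\ln\frac1\kappa)$ satisfies

$$\|x^R-x^\star\|\le\chi^3(80\kappa\ln\chi)^R\,\|x^0-x^\star\|.$$

(b) In every regime, Algorithm 2 satisfies, after $R$ rounds,

$$\|x^R-x^\star\|\le2\chi\Big(1-\tfrac1{64}(2\chi)^{-12\kappa}\Big)^R\,\|x^0-x^\star\|.$$

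**Theorem 4.3 (Lower bound).** For every $\kappa,\chi,R$, there is a game in $\mathcal G(\kappa,\chi)$, with $x^\star\ne x^0$, on which every gradient-span method satisfies

$$\|x^R-x^\star\|\ge\chi^{-2}\big(1-\chi^{-c_1\kappa}\big)^R\,\|x^0-x^\star\|.$$

Moreover, fix $K$. In sufficiently high dimension, the same worst-case bound holds for every deterministic method in which each player queries its own gradient at $K$ arbitrary points per round.

Taking logarithms in Theorem 4.1 gives the round complexity.

**Corollary 4.4.** For relative accuracy $\epsilon\le\chi^{-4}$, the optimal number of rounds is

$$\Theta\Big(1+\frac{\log(1/\epsilon)}{\log(1/(\kappa\log\chi))}\Big)\qquad\text{or}\qquad\chi^{\Theta(\kappa)}\log\frac1\epsilon,$$

when $\kappa\log\chi$ is below a small absolute constant or above a large one, respectively.

**Table 1.** Guarantees on $\mathcal G(\kappa,\chi)$ for $\epsilon\le\chi^{-4}$. By Proposition 2.3, the global coupling on this class can be of order $\kappa\chi$ in every norm.

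| Method | Rounds, divided by $\log(1/\epsilon)$ | Condition |
|---|---|---|
| Decoupled GDA (Zindari et al., 2025) | $O(1)$ | $\kappa\lesssim1/\chi$ |
| DM-SP (Luo et al., 2026), with restarts | $O(1+\kappa\chi)$ | none |
| Accelerated gradient (Nesterov, 2004) on $\Phi$ | $O(\sqrt\chi)$ | none |
| **Decoupled GDA (Theorem 4.2a)** | $O(1)$ | $\kappa\lesssim1/\log\chi$ |
| **Algorithm 2 (Theorem 4.2b)** | $O(\chi^{12\kappa})$ | none |
| **Lower bound (Theorem 4.3)** | $\Omega(\chi^{c_1\kappa})$ | $\kappa\gtrsim1/\log\chi$ |

**Weakly and non-weakly coupled games.** At $\kappa=1/(160\ln\chi)$, the best earlier bound in Table 1 is $O(\sqrt\chi\log(1/\epsilon))$, while Decoupled GDA needs only $O(\log(1/\epsilon))$ rounds. If $\kappa\log\chi\to\infty$, no method covered by Theorem 4.3 achieves the latter bound.

**Remark 4.5 (Quadratic games).** On a quadratic game, best responses contract by $\kappa$ in the norm given by $A$ and $B$. The dependence of the rate on $\chi$ is therefore entirely a nonlinear effect, and quadratic hard instances cannot reveal it.

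## 5 Conclusion

When coupling is measured pointwise, the communication rate is governed by the product $\kappa\log\chi$. Decoupled GDA has the optimal contraction factor, up to a constant, when this product is small. When it is large, the number of rounds is exponential in it.

We have not optimized $c_1$ and $c_2$, and the exact exponent remains open. Our analysis treats two players with exact gradients, and Algorithm 2 uses exact best responses. Noise and $N$-player games are natural next cases.

## A Missing Proofs for Section 2

**Proof of Proposition 2.3.**

(1) Fix Euclidean norms and weights $\alpha_u,\alpha_v$. Let $\mu_u,\mu_v$ be the strong convexity and concavity parameters in these norms, and let $L_{uv}$ bound the norm of $C$. Then

$$\kappa_\star\le\frac{L_{uv}}{\sqrt{\mu_u\mu_v}}\le\frac{L_{uv}}{\sqrt{\alpha_u\alpha_v}\min\{\mu_u/\alpha_u,\mu_v/\alpha_v\}}=\kappa_c.$$

For a quadratic game, the norms given by $A,B$ and unit weights give equality.

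(2) Substitutions only replace $a,b$ by $Ma,Nb$. For sums, apply Cauchy–Schwarz to the right-hand sides of (1).

(3) Fix a nonzero $C^2$ function $\psi$ supported in $[-1,1]$ with $|\psi|,|\psi'|,|\psi''|\le1$. Choose $q\in C^2$ with $1\le q''\le\chi/2$, where $q''=\chi/2$ on $[-1,1]$ and $q''=1$ outside $[-2,2]$. Put

$$f(u,v)=q(u)-q(v)+\tfrac14\kappa\chi\,\psi(u)\psi(v).$$

On $[-1,1]^2$ we have $A,B\in[\chi/4,3\chi/4]$ and $|C|\le\kappa\chi/4$. Elsewhere the last term vanishes. So $f\in\mathcal G(\kappa,\chi)$, while $L_{uv}/\sqrt{\mu_u\mu_v}=\frac14\kappa\chi\|\psi'\|_\infty^2$. In one dimension this ratio does not depend on the norms. ∎

## B Missing Proofs for Section 4: Upper Bounds

**Lemma B.1.** Let $f\in\mathcal G(\kappa,\chi)$.

(a) We have $\|C\|\le\kappa\chi$, and the maps $\mathrm{BR}_u,\mathrm{BR}_v,\mathrm{BR}$ are $\kappa\sqrt\chi$-Lipschitz.

(b) We have $\nabla\Phi(u)=\nabla_uf(u,\mathrm{BR}_v(u))$ and $I\preceq\nabla^2\Phi\preceq2\chi I$.

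(c) For any $x,x'$, put

$$I_u=\langle\nabla_uf(x')-\nabla_uf(x),u'-u\rangle,\qquad I_v=-\langle\nabla_vf(x')-\nabla_vf(x),v'-v\rangle.$$

Then $I_u+\frac{\kappa^2}4I_v\ge0$ and $I_v+\frac{\kappa^2}4I_u\ge0$.

*Proof.* The Jacobians of the best responses are $-A^{-1}C$ and $B^{-1}C^\top$. Also $\nabla^2\Phi=A+CB^{-1}C^\top\preceq(1+\kappa^2)A$. These formulas and (1) give (a) and (b).

For (c), let $a=u'-u$, $b=v'-v$ and $c=\kappa^2/4$. Then $I_u+cI_v$ is the average, over the segment $[x,x']$, of

$$a^\top Aa+c\,b^\top Bb+(1-c)a^\top Cb\ \ge\ (2\sqrt c-\kappa)\sqrt{a^\top Aa\cdot b^\top Bb}=0.$$

The other inequality is symmetric. ∎

### B.1 Proof of Theorem 4.2 in the Pointwise Weakly Coupled Regime

Put $\rho=26\kappa\ln\chi$, so $\rho\le1/4$. Take any $u_0$ and three successive best responses

$$v_0=\mathrm{BR}_v(u_0),\qquad u_1=\mathrm{BR}_u(v_0),\qquad v_1=\mathrm{BR}_v(u_1).$$

Let $a=u_1-u_0$, $b=v_1-v_0$ and $\varphi(s,t)=f(u_0+sa,v_0+tb)$ on $[0,1]^2$. We define the *energies* of the two moves by

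$$\pi=\max_{s\in[0,1]}\big(-s\varphi_s(s,0)\big),\qquad\pi'=\max_{t\in[0,1]}t\varphi_t(1,t).$$

The optimality conditions are

$$\varphi_t(0,0)=\varphi_s(1,0)=\varphi_t(1,1)=0.\tag{2}$$

Since $(1-s)\|a\|^2\le-\varphi_s(s,0)\le\chi(1-s)\|a\|^2$, we have

$$\|a\|^2\le4\pi\le\chi\|a\|^2.\tag{3}$$

**Lemma B.2 (Energy contraction).** We have $\pi'\le\rho^2\pi$.

*Proof.* Lemma B.1 gives $\|b\|\le\sqrt\chi\|a\|$. Hence all second derivatives of $\varphi$ are at most $\chi^2\|a\|^2$ in absolute value. By (2) and (3), $|\varphi_s|,|\varphi_t|\le8\chi^2\pi$ on the square.

Let $N=\lceil\log_2(8\chi^2)\rceil$, so that $3N\le26\ln\chi$. The points $2^{-j}$ and $1-2^{-j}$, for $1\le j\le N$, cut $[0,1]$ into $2N$ closed cells. Write $d(s)=\min\{s,1-s\}$ and

$$P=\max\Big\{\pi,\ \max_{s,t}d(s)|\varphi_s(s,t)|\Big\},\qquad Q=\max\Big\{\pi,\ \max_{s,t}d(t)|\varphi_t(s,t)|\Big\}.$$

An end cell has length at most $1/(8\chi^2)$. Any other cell has length at most $d(s)$ for each of its points $s$. Therefore, for every cell $\mathcal I$,

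$$|\mathcal I|\,|\varphi_s|\le P\ \text{ on }\mathcal I\times[0,1],\qquad|\mathcal I|\,|\varphi_t|\le Q\ \text{ on }[0,1]\times\mathcal I.$$

Take two points $(s_0,t_0)$ and $(s_1,t_1)$ with $t_0<t_1$. Join them in $2N$ steps. Each step increases $t$ by $\Delta t=(t_1-t_0)/(2N)$ and moves $s$ within one cell, possibly not at all. By Lemma B.1(c), the increments in a step satisfy

$$\Delta\varphi_t\,\Delta t\le\tfrac{\kappa^2}4\Delta\varphi_s\,\Delta s\le\tfrac{\kappa^2}2P.$$

Set $\theta=2\kappa^2N^2$, so $\theta\le\rho^2/4\le1/4$. Summing over the steps gives

$$(t_1-t_0)\big[\varphi_t(s_1,t_1)-\varphi_t(s_0,t_0)\big]\le\theta P\qquad(t_0\le t_1).\tag{4}$$

The other inequality of Lemma B.1(c) gives, in the same way,

$$(s_1-s_0)\big[\varphi_s(s_0,t_0)-\varphi_s(s_1,t_1)\big]\le\theta Q\qquad(s_0\le s_1).\tag{5}$$

Apply (4) from $(0,0)$ to $(s,t)$, and from $(s,t)$ to $(1,1)$. By (2),

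$$t\varphi_t(s,t)\le\theta P,\qquad-(1-t)\varphi_t(s,t)\le\theta P.$$

Thus $\pi'\le\theta P$ and $Q\le\max\{\pi,\theta P\}\le P$.

Next apply (5) from $(s,t)$ to $(1,0)$, and from $(s/2,0)$ to $(s,t)$. This gives

$$(1-s)\varphi_s(s,t)\le\theta Q,\qquad-s\varphi_s(s,t)\le2\pi+2\theta Q.$$

So $P\le2\pi+2\theta P$, and hence $P\le4\pi$. We conclude that $\pi'\le4\theta\pi\le\rho^2\pi$. ∎

**Proof of Theorem 4.2(a).** *Exact responses.* Let $y_0,y_1,\dots$ be alternating best responses, starting from a strategy of either player. Let $y_n^\star$ be the equilibrium strategy of the player who owns $y_n$.

Lemma B.2 also applies to $-f$ with the players exchanged. So the energy of each move $y_n\to y_{n+2}$ is at most $\rho^2$ times that of the previous move. By (3),

$$\|y_{n+2}-y_n\|\le\sqrt\chi\,\rho^n\|y_2-y_0\|.$$

The even and odd subsequences therefore converge, and their limits form the saddle point. By Lemma B.1(a), $\|y_2-y_0\|\le(1+\chi)\|y_0-y_0^\star\|$. Summing the geometric series gives

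$$\|y_n-y_n^\star\|\le\tfrac{16}{15}\sqrt\chi(1+\chi)\rho^n\|y_0-y_0^\star\|\le\chi^3\rho^n\|y_0-y_0^\star\|.$$

Iterating $\mathrm{BR}$ interleaves two such sequences. Hence

$$\|\mathrm{BR}^n(x)-x^\star\|\le\chi^3\rho^n\|x-x^\star\|.\tag{6}$$

*Finitely many local steps.* Let $n_0=\lceil3\log_2\chi\rceil\le6\ln\chi$ and

$$\mathcal V(x)=\max_{0\le n<n_0}(2\rho)^{-n}\|\mathrm{BR}^n(x)-x^\star\|.$$

By (6), $\|x-x^\star\|\le\mathcal V(x)\le\chi^3\|x-x^\star\|$. The omitted term $n=n_0$ is at most $\|x-x^\star\|$, so $\mathcal V(\mathrm{BR}(x))\le2\rho\mathcal V(x)$. Since $\kappa\le2\rho$, Lemma B.1(a) shows that $\mathcal V$ is $\chi^{(n_0-1)/2}$-Lipschitz.

Each local step contracts the distance to the best response by $1-\gamma$. The result $x^+$ of a round starting at $x$ thus satisfies

$$\|x^+-\mathrm{BR}(x)\|\le e^{-\gamma K}\|x-\mathrm{BR}(x)\|\le2\sqrt\chi\,e^{-\gamma K}\|x-x^\star\|.$$

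By the choice of $K$,

$$\mathcal V(x^+)\le\big(2\rho+2\chi^{n_0/2}e^{-\gamma K}\big)\mathcal V(x)\le(2\rho+2\kappa)\mathcal V(x)\le80\kappa\ln\chi\cdot\mathcal V(x).$$

Iterating proves the claim. ∎

### B.2 Proof of Theorem 4.2 in the General Regime

**Lemma B.3 (One line search).** Let $v=\mathrm{BR}_v(u)$, $a=\mathrm{BR}_u(v)-u$ and $\delta=\Phi(u)-\min_{s\in[0,1]}\Phi(u+sa)$. Then

$$\Phi(u)-f^\star\le8(2\chi)^{12\kappa}\delta.$$

*Proof.* If $a=0$, then $(u,v)=x^\star$, so assume $a\ne0$. The function $s\mapsto\Phi(u+sa)$ has derivative at most $-\|a\|^2$ at zero and second derivative at most $2\chi\|a\|^2$. It therefore decreases on $[0,1/(2\chi)]$, and

$$\delta\ge\|a\|^2/(4\chi).\tag{7}$$

*Reduction to two variables.* Put $p=\nabla_vf(u+a,v)$, so $\|p\|\le\chi\|a\|$. On $[0,1]^2$ define

$$G(s,t)=f(u,v)-\max_w\big[f(u+sa,w)-t\langle p,w-v\rangle\big].$$

Taking $w=v$ shows $G(0,t)\le0$. Also $G(0,0)=0$ and $G(s,0)\le\delta$. At $(1,1)$ the maximizer is $w=v$, so

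$$\nabla G(1,1)=0,\qquad G(1,1)=f(u,v)-f(u+a,v)\ge\Phi(u)-f^\star.$$

Implicit differentiation gives, with the Hessians evaluated at the maximizer,

$$-G_{ss}=a^\top(A+CB^{-1}C^\top)a,\qquad G_{st}=a^\top CB^{-1}p,\qquad-G_{tt}=p^\top B^{-1}p.$$

Put $r=\kappa/2$. Cauchy–Schwarz and $CB^{-1}C^\top\preceq\kappa^2A$ imply

$$|G_{st}|\le\frac\kappa{\sqrt{1+\kappa^2}}\sqrt{G_{ss}G_{tt}}\le\frac{2r}{1+r^2}\sqrt{G_{ss}G_{tt}}.\tag{8}$$

All second derivatives of $G$ are at most $\chi^2\|a\|^2$ in absolute value. By (7) and $\nabla G(1,1)=0$, we get $|G_s|,|G_t|\le8\chi^3\delta$. With $\ell=\ln(8\chi^3)$, it follows that

$$G(s,t)\le2\delta\ \text{ if }\min\{s,t\}\le e^{-\ell},\qquad G(s,t)\ge-2\delta\ \text{ if }\max\{s,t\}\le e^{-\ell}.\tag{9}$$

*A differential inequality.* Fix $(s,t)$ and define

$$H(\alpha,\beta)=G(S,T),\qquad S=se^{-\alpha-r\beta},\qquad T=te^{-r\alpha-\beta}.$$

The chain rule gives $H_\alpha+H_\beta=-(1+r)(SG_s+TG_t)$ and

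$$H_{\alpha\beta}=r(SG_s+TG_t)+\big[rS^2G_{ss}+(1+r^2)STG_{st}+rT^2G_{tt}\big].$$

The bracket is nonpositive by (8). With $\nu=r/(1+r)$, this says $H_{\alpha\beta}+\nu(H_\alpha+H_\beta)\le0$. Equivalently,

$$\partial_\alpha\partial_\beta\big(e^{\nu(\alpha+\beta)}H\big)\le\nu^2e^{\nu(\alpha+\beta)}H.$$

Integrate over $[0,\ell]^2$, and apply (9) at the three corners other than the origin:

$$G(s,t)\le4\delta e^{\nu\ell}+2\delta e^{2\nu\ell}+\nu^2\iint_{[0,\ell]^2}e^{\nu(\alpha+\beta)}H\,d\alpha\,d\beta.\tag{10}$$

*Comparison with a power.* Let $\lambda=3\nu/(1+r)$, and let $\Gamma$ be the maximum of $G(s,t)(st)^{-\lambda}$ over $[e^{-\ell},1]^2$. Then $\Gamma\ge G(1,1)>0$. By (9), $G(S,T)\le2\delta+\Gamma(ST)^\lambda$ on the whole unit square.

Choose $(s,t)$ to attain $\Gamma$. Then $H\le2\delta+\Gamma(st)^\lambda e^{-3\nu(\alpha+\beta)}$, and (10) gives

$$\Gamma(st)^\lambda\le4\delta e^{\nu\ell}+2\delta e^{2\nu\ell}+2\delta(e^{\nu\ell}-1)^2+\tfrac14\Gamma(st)^\lambda\le6\delta e^{2\nu\ell}+\tfrac14\Gamma(st)^\lambda.$$

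Since $st\ge e^{-2\ell}$, $\lambda\le3\nu$ and $\nu\le\kappa/2$, we obtain

$$G(1,1)\le\Gamma\le8\delta e^{8\nu\ell}\le8\delta(2\chi)^{12\kappa}.\qquad∎$$

**Proof of Theorem 4.2(b).** Suppose $a\ne0$, and let $s^\circ\ge1/(2\chi)$ minimize $\Phi(u+sa)$ on $[0,1]$. By Lemma B.1(b), Step 3 selects the largest grid point that is at most $s^\circ$. This point is at least $s^\circ/2$, so by convexity it decreases $\Phi$ by at least $\delta/2$.

By Lemma B.3, each iteration multiplies $\Phi(u)-f^\star$ by at most $1-\omega$, where $\omega=\frac1{16}(2\chi)^{-12\kappa}$. After $n$ iterations, Lemma B.1 gives

$$\|x-x^\star\|^2\le(1+\chi)\|u-u^\star\|^2\le3\chi^2(1-\omega)^n\|x^0-x^\star\|^2.$$

For $R\ge2$ we have $n\ge(R-3)/2$. The claim follows from $\sqrt3(1-\omega)^{-3/4}\le2$ and $(1-\omega)^{1/4}\le1-\omega/4$. For $R<2$, output $x^0$. ∎

**Upper bound in Theorem 4.1.** If $y:=160\kappa\ln\chi\le1$, use part (a) and $y/2\le1-e^{-y}$. Otherwise use part (b) and $64(2\chi)^{12\kappa}\le64^y\chi^{24\kappa}\le\chi^{700\kappa}$. Thus $c_2=700$ works. ∎

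## C Missing Proofs for Section 4: Lower Bound

Give the odd coordinates to the $u$-player and the even ones to the $v$-player. Let $s_k=(-1)^{k-1}$ and $S=\mathrm{diag}(s_k)$, so $F=S\nabla f$.

Call $f$ a *zero-chain* if, for each $r\ge0$, its gradient at points supported on the first $r$ coordinates is supported on the first $r+1$. For a zero-chain,

$$U_R\times V_R\subseteq\mathrm{span}(e_1,\dots,e_R).\tag{11}$$

This follows by induction. In round $r+1$, the owner of coordinate $r+1$ can activate it, but coordinate $r+2$ belongs to the opponent. The opponent still sees only points supported on the first $r$ coordinates.

On $\mathbb R^T$, let $(Jz)_k=z_{k+1}-z_{k-1}$, with $z_0=z_{T+1}=0$. Then $J^\top=-J=SJS$ and $\|J\|\le2$.

**Lemma C.1.** For $g>0$, the vector $z=(I+gJ)^{-1}e_1$ satisfies $\|z\|\le1$ and

$$z_k\ge(1+g)^{-2}\Big(\frac g{1+g}\Big)^{k-1}.$$

*Proof.* The norm bound holds because $J$ is skew. The equations are $z_1+gz_2=1$ and $z_{k-1}=z_{k+1}+z_k/g$ for $k\ge2$. Hence all $z_k$ are positive and $z_{k+1}\le gz_k$. The sums $q_k=z_k+z_{k+1}$ satisfy $q_1\ge1/(1+g)$, $q_{k-1}\le(1+1/g)q_k$ and $q_k\le(1+g)z_k$. Combining these three inequalities proves the claim. ∎

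**Bounded $\chi$.** Let $\chi_0$ be the absolute constant fixed below. For $\chi\le\chi_0$, take $T=R+2$ and

$$f(x)=\tfrac12x^\top S(I+\tfrac\kappa2J)x-x_1.$$

This is a zero-chain with $A=B=I$ and $\|C\|\le\kappa$. By (11) and Lemma C.1, the relative error is at least $\frac49(\kappa/3)^R$. This proves the bound for any $c_1\le1/(3\ln\chi_0)$. From now on, $\chi>\chi_0$.

### C.1 A Ladder Game

Set

$$X=\chi^{1/31},\qquad m=\frac\kappa{20},\qquad\tau=m\ln X,\qquad\eta=\tfrac15e^{-\tau/2},\qquad\bar w=\tfrac15e^{\tau/2}.$$

We take $\chi_0$ large enough that $X\ge16$.

Fix a nondecreasing $C^2$ function $\psi\ge-1/2$ with $\psi(t)=t$ for $t\ge-1/4$, and with $\psi$ constant for $t\le-1$. Define

$$h(t)=\ln\frac{1+\psi(t)}{1+\psi(t)/X},\qquad w(t)=\eta e^{mh(t)},\qquad g(t)=w(t)-\eta.$$

Then $g(0)=0$ and $-\ln2\le h\le\ln X$. In particular, $\eta/2\le w\le\bar w$ and $|g|\le w$.

The derivatives $h',h''$ are bounded by absolute constants. On $[-1/4,\infty)$, the function $e^h$ is concave, so $h''+h'^2\le0$ there. We can therefore fix a convex $C^2$ function $p$ that vanishes on $[0,\infty)$, has $p''$ bounded by an absolute constant, and satisfies

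$$p''\ge h''+h'^2\quad\text{on }\mathbb R.\tag{12}$$

Put

$$\bar g=g(X),\qquad\rho_0=\frac{\bar g}{1+\bar g},\qquad T=2\lceil(1+\bar g)\ln X\rceil\le3(1+\bar g)\ln X.$$

We have $e^{h(X)}=(1+X)/2\ge X^{3/4}$ and $h'(X)\ge1/(4X)$. Consequently,

$$\bar g\ge\tfrac15(e^{\tau/4}-1)\ge e^{\tau/20}-1,\qquad(1+\bar g)^2\le X,\qquad g'(X)\ge\frac{m\bar w}{8X}.\tag{13}$$

For $g_1,\dots,g_T$ in the range of $g$, let $\Gamma=\mathrm{diag}(g_k)$ and $W=\Gamma+\eta I=\mathrm{diag}(w_k)$. Define

$$z=(I+J\Gamma)^{-1}e_1,\qquad M=(I+J\Gamma)^{-1}J,\qquad E=g_1z_1.$$

For positive entries, $E$ is the input conductance of a ladder. Its series conductances are $g_1,g_3,\dots$ and its shunt resistances are $g_2,g_4,\dots$. A zero entry cuts off the rest of the ladder, so the players must open it in turns.

Let $\bar z$ be the value of $z$ when all $g_k=\bar g$. By Lemma C.1 and (13), $\bar z_k\ge\rho_0^{k-1}/X$.

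**Lemma C.2.** For all such $\Gamma$, the matrix $I+J\Gamma$ is invertible, and:

(a) $\|W^{1/2}MW^{1/2}\|\le2$.

(b) $\partial z_k/\partial g_l=-M_{kl}z_l$ and $\partial E/\partial g_l=s_lz_l^2$.

(c) $|z_k|\le X^{14}\bar z_k$ for all $k$.

*Proof.* (a) Suppose $(I+J\Gamma)y=JW^{1/2}\omega$, and put $\xi=W^{1/2}y$. Then $y=J(W^{1/2}\omega-\Gamma y)$. Since $J$ is skew, $\langle y,\Gamma y\rangle=\langle\xi,\omega\rangle$. Since $|g_k|\le w_k\le\bar w$, we also have $\|y\|\le2\sqrt{\bar w}(\|\omega\|+\|\xi\|)$. Using $\eta\bar w=1/25$,

$$\|\xi\|^2=\langle y,\Gamma y\rangle+\eta\|y\|^2\le\|\xi\|\|\omega\|+\tfrac4{25}(\|\omega\|+\|\xi\|)^2.$$

This forces $\|\xi\|\le2\|\omega\|$. The case $\omega=0$ gives invertibility, and the general case gives (a).

(b) The first formula follows by differentiating $(I+J\Gamma)z=e_1$. It implies

$$\partial E/\partial g_l=e_1^\top(I-\Gamma M)e_l\,z_l=e_1^\top(I+\Gamma J)^{-1}e_l\,z_l.$$

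Since $(I+\Gamma J)^\top=S(I+J\Gamma)S$, this equals $s_lz_l^2$.

(c) First suppose $\tau>1$. From $z=e_1-g_1Me_1$ and (a), we get $\|z\|\le1+2\sqrt{2\bar w/\eta}\le X$. By (13), $\bar g\ge1/20$. The function $t\mapsto(1+1/t)^{1+t}$ is decreasing and is below $25$ at $t=1/20$. Hence $\rho_0^{-T}\le25^{3\ln X}\le X^{10}$, and $|z_k|/\bar z_k\le X^{12}$.

Now suppose $\tau\le1$. Then $|g_k|\le(e^\tau-1)/5\le0.35\tau$, so $\|J\Gamma\|\le0.7\tau$. The vector $(J\Gamma)^ne_1$ is supported on the first $n+1$ coordinates. The Neumann series thus gives $|z_k|\le4\tau^{k-1}$. Also $\tau/20\le\bar g\le0.35$, so Lemma C.1 gives $\bar z_k\ge\frac12(\tau/21)^{k-1}$. Since $T\le4.05\ln X$, the ratio is at most $8\cdot21^T\le X^{14}$. ∎

We now turn the ladder into a game. Set

$$\sigma_k=\bar z_k\sqrt{\frac{g'(X)}{4X}},\qquad\Lambda_k=m\bar wX^{28}\bar z_k^2,$$

and, with $t_k=x_k/\sigma_k$, define

$$f_0(x)=-E\big(g(t_1),\dots,g(t_T)\big)+\sum_{k=1}^Ts_k\big[2x_k^2+\Lambda_kp(t_k)\big].$$

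**Lemma C.3.** If $\chi_0$ is a large enough absolute constant, then $f_0$ is a zero-chain, and $F_0=S\nabla f_0$ has the following properties.

(a) At each point, $\nabla F_0=D+\Xi$, where $D$ is diagonal, $4I\preceq D\preceq\frac\chi2I$, and $\|D^{-1/2}\Xi D^{-1/2}\|\le\kappa/4$.

(b) The point $y=(\sigma_kX)_k$ satisfies $F_0(y)=0$ and $y_k\ge\rho_0^{k-1}\|y\|/X$.

(c) $F_0(0)=-\beta e_1$, where $3\|y\|\le\beta\le\chi\|y\|$.

*Proof.* By Lemma C.2(b),

$$F_0(x)_k=4x_k+\frac{\Lambda_kp'(t_k)-z_k^2g'(t_k)}{\sigma_k}.\tag{14}$$

If $x_k=0$ for $k>r$, then $g_k=0$ for $k>r$. So $z=e_1-J\Gamma z$ vanishes beyond coordinate $r+1$, and so does (14). This is the zero-chain property.

(a) Differentiating (14) gives $\nabla F_0=D+2ZMZ$, where $D$ and $Z$ are diagonal with entries

$$D_k=4+\frac{\Lambda_kp''(t_k)-z_k^2g''(t_k)}{\sigma_k^2},\qquad Z_k=\frac{z_kg'(t_k)}{\sigma_k}.$$

We have $g'=mwh'$ and $g''=mw(h''+mh'^2)$. Lemma C.2(c) gives $\Lambda_k\ge mw_kz_k^2$. By (12),

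$$D_k-4\ge\frac{m(1-m)w_kz_k^2\,h'(t_k)^2}{\sigma_k^2}=\frac{1-m}m\cdot\frac{Z_k^2}{w_k}.$$

Thus $D\succeq4I$ and $\|D^{-1/2}ZW^{-1/2}\|^2\le m/(1-m)$. By Lemma C.2(a),

$$\|D^{-1/2}(2ZMZ)D^{-1/2}\|\le\frac{4m}{1-m}\le\frac\kappa4.$$

By (13), $\Lambda_k/\sigma_k^2\le32X^{30}$. Hence $D_k=O(X^{30})$, which is at most $X^{31}/2=\chi/2$ for large enough $\chi_0$.

(b) At $y$ we have $t_k=X$ and $z=\bar z$, so (14) vanishes by the choice of $\sigma_k$. The vector $y$ is a positive multiple of $\bar z$, and $\|\bar z\|\le1$. So $y_k/\|y\|\ge\bar z_k\ge\rho_0^{k-1}/X$.

(c) At the origin $z=e_1$, so $\beta=g'(0)/\sigma_1>0$. By (a), $F_0$ is $3$-strongly monotone and $\chi$-Lipschitz. Apply both properties to the points $0$ and $y$. ∎

### C.2 Proof of Theorem 4.3 for Gradient-Span Methods

One ladder lasts $T$ rounds. To cover every $R$, we link $n=\lfloor R/T\rfloor+1$ shrinking copies of it. Put

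$$\zeta=\kappa/4,\qquad\lambda=\zeta y_T/\beta\le1/12,\qquad\tilde f_0(x)=f_0(x)+\beta x_1.$$

Note that $\nabla\tilde f_0(0)=0$. For $x=(x^{(0)},\dots,x^{(n-1)})\in(\mathbb R^T)^n$, define

$$f(x)=-\beta x_1^{(0)}+\sum_{j=0}^{n-1}\lambda^{2j}\tilde f_0\big(x^{(j)}/\lambda^j\big)-\sum_{j=0}^{n-2}\Big[\zeta x_T^{(j)}x_1^{(j+1)}-\frac{\zeta^2y_1}{2\beta}\big(x_T^{(j)}\big)^2\Big].$$

Since $T$ is even, ownership alternates across the blocks. A zero block contributes no gradient through $\tilde f_0$, and the links join only consecutive coordinates. So $f$ is a zero-chain.

*Membership in the class.* The scaling by $\lambda^j$ preserves the Hessian bounds of each block. The links act on disjoint pairs of coordinates. Since $y_1\le\beta$, they change the Jacobian by a matrix of norm at most $\zeta+\zeta^2\le\kappa/2$. By Lemma C.3(a), the full Jacobian is $D+\Xi$, with $D$ diagonal and

$$4I\preceq D\preceq\tfrac\chi2I,\qquad\|D^{-1/2}\Xi D^{-1/2}\|\le\tfrac\kappa4+\tfrac\kappa8\le\tfrac\kappa2.$$

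Hence $A$ and $B$ lie between $1/2$ and $3/2$ times the corresponding blocks of $D$. Also $\kappa_\star\le(\kappa/2)/(1-\kappa/2)\le\kappa$. So $f\in\mathcal G(\kappa,\chi)$.

*The equilibrium.* We claim that it is $x^{(j)}=\lambda^jy$. At this point, the $j$th copy of $\tilde f_0$ contributes $\lambda^j\beta e_1$ to $F$. For $j=0$, the linear term cancels this. For $j\ge1$, the incoming link contributes $-\zeta\lambda^{j-1}y_T=-\lambda^j\beta$, which cancels it. The outgoing link contributes

$$\zeta\lambda^{j+1}y_1-\zeta^2y_1\lambda^jy_T/\beta=0$$

to the last coordinate of block $j$. This proves the claim, and gives $\|x^\star\|\le2\|y\|$.

*Its decay.* If $\tau\le1$, then $\rho_0\le\bar g\le\tau$, and otherwise $\rho_0<1<\tau$. Thus $\rho_0\le\tau\le\zeta X$. By Lemma C.3,

$$\lambda\ge\frac{\zeta\rho_0^{T-1}}{X\chi}\ge\rho_0^TX^{-33}.$$

Since $T\ge2\ln X/(1-\rho_0)$, it follows that $\lambda\ge\rho_1^T$, where

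$$\rho_1=\rho_0e^{-17(1-\rho_0)}\le\rho_0.$$

Write $R=jT+k-1$ with $1\le k\le T$. By (11), coordinate $R+1$ of the output is zero. Therefore

$$\|x^R-x^\star\|\ge\lambda^jy_k\ge\rho_1^R\frac{\|y\|}X\ge\chi^{-2}\rho_1^R\|x^\star\|.\tag{15}$$

It remains to bound $\rho_1$. The function

$$t\mapsto\frac{\ln\big(1-(1-t)e^{-17t}\big)}{\ln t}$$

is positive and continuous on $(0,1)$, with limits $1$ and $e^{-17}$ at the endpoints. It thus has a positive infimum $c_3$. Taking $t=1-\rho_0$ and using (13),

$$1-\rho_1\le(1+\bar g)^{-c_3}\le e^{-c_3\tau/20}=\chi^{-c_3\kappa/12400}.$$

This proves the bound with $c_1=\min\{c_3/12400,\ 1/(3\ln\chi_0)\}$, and completes the proof of Theorem 4.1. ∎

### C.3 Proof of Theorem 4.3 for Deterministic Methods

Let the hard zero-chain have $N$ coordinates, and take $d_u,d_v\ge N+2KR+1$. Embed coordinate $k$ along a unit vector $q_k$ in its owner's space, with all $q_k$ orthogonal. Add $\frac12\|u_\perp\|^2-\frac12\|v_\perp\|^2$ on the orthogonal complements. The game remains in $\mathcal G(\kappa,\chi)$.

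We choose the vectors while running the method. Each is chosen orthogonal to all queries made before it is fixed. At the start of round $r$, the vectors $q_1,\dots,q_{r-1}$ are fixed. The players do not communicate within a round, so we may simulate them in either order.

First simulate the player who does not own coordinate $r$. In chain coordinates, its queries are supported on the first $r-1$ coordinates. Its own gradients then depend only on $q_1,\dots,q_{r-1}$. Next fix $q_r$ and simulate the owner. Its queries are supported on the first $r$ coordinates and it does not own coordinate $r+1$, so its answers depend only on $q_1,\dots,q_r$.

After round $R$, choose the remaining vectors orthogonal to all queries and to the output. All answers agree with the resulting game, and the output has no component along $q_{R+1}$. This is the only property of the output used in (15) and in the case of bounded $\chi$. ∎
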